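\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbf{E}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\val}{\operatorname{val}}

\begin{document}

\title{Processes in the second Wiener chaos and beyond: a third-moment theorem and exact Berry--Esseen rates for quadratic variation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent\textbf{Abstract:} We prove that the quadratic variation of an arbitrary process in the second Wiener chaos has positive skewness, and that its total variation distance to the normal law is bounded above and below by absolute multiples of this skewness. We also find the asymptotic constant. No stationarity, linearity or decay of correlations is assumed. The two-sided bound extends to chaoses of every order if the kernels are decoupled, holomorphic or nonnegative. For arbitrary kernels of any order, we obtain a Berry--Esseen bound and a necessary and sufficient spectral condition for asymptotic normality. As an application, we determine the exact speed of convergence for all linear processes driven by second-chaos white noise.

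\medskip
\noindent\textbf{Key words}: Third-moment theorem; Berry--Esseen; quadratic variation; Wiener chaos; Malliavin calculus; time series

\section{Introduction}

Many estimators for stochastic processes are functions of a sum of squares of the observations. Confidence intervals for them rest on a normal approximation, whose accuracy one would like to read from a quantity that can be computed in the model. For Gaussian observations, diagonalizing the covariance matrix turns the sum of squares into a sum of independent variables. For non-Gaussian observations this reduction is lost, and error bounds have mostly been obtained one model at a time. We show that, for large classes of processes living in a Wiener chaos, the size of the error is determined by the third moment of the statistic.

We first review what is known, and then describe our results.

\subsection{Normal approximation of quadratic variations: historical and recent context}

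Nualart and Peccati \cite{NuP} proved that, inside one Wiener chaos, convergence to the normal law is decided by the fourth moment. Following \cite{BBNP}, Nourdin and Peccati \cite{NP15} showed that the total variation distance has the order of the larger of the third and fourth cumulants, in absolute value. The centered quadratic variation of a Gaussian sequence belongs to the second chaos, so these results apply to it. Neufcourt and Viens \cite{NV} observed, for a class of stationary Gaussian sequences, that the third cumulant alone gives the rate, and called this a third-moment theorem. Necessary and sufficient conditions for general Gaussian sequences are in \cite{Vi}.

Douissi, Es-Sebaiy, Alshahrani and Viens \cite{DEAV} asked whether equally precise results hold for non-Gaussian noise. They obtained the upper bound $n^{-1/2}$ for the AR(1) process with innovations in the second chaos. The quadratic variation then has components in both the second and the fourth chaos, and \cite{NP15} no longer applies.

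The theory of sums of chaoses has since advanced. A fourth-moment theorem holds for two chaoses of opposite parity \cite{BKS}, a case which excludes quadratic variations. Mansanarez \cite{Ma} established Edgeworth expansions in total variation on finite sums of chaoses, with a remainder controlled by the variances of the carr\'e du champ of the components. Such an expansion gives the true rate only if one knows that its correction terms dominate the remainder. For quadratic variations this turns out to be a question of positivity, and it is the main subject of the present paper. Other positivity properties of squared chaos variables appear in \cite{UZ,NR,MNPP}.

\subsection{Quadratic variations in a Wiener chaos, and related literature}

Let $(Y_i)$ be a finite or square-summable family in the $q$th Wiener chaos, not identically zero, and put
\[
Q=\sum_i Y_i^2,\qquad F=\frac{Q-\E Q}{\sqrt{\Var Q}},\qquad N\sim\mathcal N(0,1).
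\]
Our main result, Theorem \ref{main}, states that for \emph{every} such family with $q=2$ one has $\E F^3>0$ and
\begin{equation}\label{intro}
c\,\E F^3\le d_{Kol}(F,N)\le d_{TV}(F,N)\le C\,\E F^3
\end{equation}
with absolute constants $c,C>0$. More precisely,
\[
d_{TV}(F,N)=\frac{1+4e^{-3/2}}{6\sqrt{2\pi}}\,\E F^3+O\big((\E F^3)^{4/3}\big).
\]
This answers the question of \cite{DEAV} for all second-chaos processes at once. We also prove \eqref{intro}, with constants depending on $q$, for decoupled, holomorphic and nonnegative kernels of every order $q$.

The difficulty is that $\E F^3$ is a sum of many contractions, most of which have no definite sign. We must show that they cannot cancel, and that their sum controls every contraction which obstructs normality. The three signed cases need different arguments. For $q=2$ we complete a square in a space of operators. For decoupled kernels we use convexity along a martingale. For holomorphic kernels we combine a determinant identity with reflection positivity, a principle borrowed from statistical mechanics.

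For general kernels of order $q\ge3$, we do not know whether \eqref{intro} holds. In that generality, Theorem \ref{criterion} gives an upper bound of third-cumulant type. It also shows that $F$ is asymptotically normal if and only if the norms of $q$ explicit positive operators are negligible compared with $\sqrt{\Var Q}$.

\medskip
Section \ref{prelim} collects the tools we use. Section \ref{model} introduces the operators attached to $Q$ and bounds their contractions. Section \ref{third} proves the lower bounds on the third cumulant. Section \ref{BE} deduces the main theorems, and Section \ref{appl} applies them to linear processes.

\section{Preliminaries}\label{prelim}

We refer to \cite{NPbook} for the standard facts below. We work with an isonormal process over a real separable Hilbert space $\HH$, and $I_p$ is the multiple integral of order $p$. The Hilbert norm of a tensor is $\|\cdot\|$, Schatten norms are $\|\cdot\|_{S_p}$, and $L^p(\Omega)$ norms are $\|\cdot\|_p$. A tilde denotes symmetrization. The positive constants $c_q,C_q$ depend only on $q$ and may change from line to line.

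\medskip\noindent$\bullet$ \textbf{Product formula.} For symmetric kernels $f$ and $h$, we have $\E I_p(h)^2=p!\|h\|^2$ and
\begin{equation}\label{product}
I_q(f)I_p(h)=\sum_{r=0}^{p\wedge q}r!\binom qr\binom pr I_{p+q-2r}(f\tilde\otimes_r h).
\end{equation}

\noindent$\bullet$ \textbf{Correlation of squares.} The following identity is classical \cite{UZ,NR}:
\begin{equation}\label{sym}
(p+q)!\,\|f\tilde\otimes h\|^2=p!\,q!\sum_{r=0}^{p\wedge q}\binom qr\binom pr\|f\otimes_r h\|^2 .
\end{equation}
Keeping only the top chaos in \eqref{product}, we get
\begin{equation}\label{cov}
\Cov\big(I_q(f)^2,I_p(h)^2\big)\ge p!\,q!\sum_{r=1}^{p\wedge q}\binom qr\binom pr\|f\otimes_r h\|^2 .
\end{equation}

\noindent$\bullet$ \textbf{Hypercontractivity.} If $U$ belongs to the sum of the chaoses of order at most $p$, then $\|U\|_s\le(s-1)^{p/2}\|U\|_2$ for $s\ge2$.

\medskip\noindent$\bullet$ \textbf{Malliavin operators.} Let $D$ be the Malliavin derivative and $L$ the Ornstein--Uhlenbeck generator. For centered $F\in L^2(\Omega)$ and $U\in\mathbf D^{1,2}$, one has $\E[FU]=\E\langle DU,-DL^{-1}F\rangle$. Moreover,
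\begin{equation}\label{gamma}
\langle DI_n(y),-DL^{-1}I_p(g)\rangle=n\sum_{r=1}^{n\wedge p}(r-1)!\binom{n-1}{r-1}\binom{p-1}{r-1}I_{n+p-2r}(y\tilde\otimes_r g).
\end{equation}

\noindent$\bullet$ \textbf{Distances and Stein's equation.} The distance $d_{TV}(F,N)$ is the supremum of $|P(F\in B)-P(N\in B)|$ over Borel sets $B$, and $d_{Kol}(F,N)$ is the supremum over half-lines. Let $\gamma$ be the law of $N$, $\phi$ its density, and $H_n$ the monic Hermite polynomials. For bounded continuous $h$, the equation $u'(x)-xu(x)=h(x)-\gamma(h)$ has a unique bounded solution $u=\mathcal Sh$. It is $C^1$, with $\|u\|_\infty+\|u'\|_\infty\le7\|h\|_\infty$. Integration by parts gives
\begin{equation}\label{steinH}
\gamma(uH_n)=-\frac{\gamma(hH_{n+1})}{n+1},\qquad \gamma(u'H_n)=\gamma(uH_{n+1}).
\end{equation}

\section{The model}\label{model}

\subsection{Definition}

Fix $q\ge1$. Let $Y_i=I_q(f_i)$, with $f_i\in\HH^{\odot q}$ and $0<\sum_i\|f_i\|^2<\infty$. We single out four cases.

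\begin{itemize}
\item[(a)] \emph{Second chaos}: $q=2$, and the kernels are arbitrary.
\item[(b)] \emph{Decoupled kernels}: $\HH=\HH_1\oplus\dots\oplus\HH_q$, and each $f_i$ is the symmetrization of some $t_i\in\HH_1\otimes\dots\otimes\HH_q$. This includes Gaussian families ($q=1$) and products of $q$ independent Gaussian processes with arbitrary covariances.
\item[(c)] \emph{Holomorphic kernels}: the $Y_i$ are the real and imaginary parts of the variables
\[
P_j=\sum_{\alpha_1,\dots,\alpha_q} p_j(\alpha_1,\dots,\alpha_q)Z_{\alpha_1}\cdots Z_{\alpha_q},
\]
where the $Z_\alpha$ are independent standard complex Gaussians and the $p_j$ are symmetric complex tensors.
\item[(d)] \emph{Nonnegative kernels}: $\HH=L^2(\mu)$ and $f_i\ge0$. This includes increments of Hermite processes and their moving averages with nonnegative weights.
\end{itemize}

\subsection{Quadratic variation}

Let $Q=\sum_iY_i^2$, $\tau^2=\Var Q$ and $F=(Q-\E Q)/\tau$. For $1\le k\le q$, put
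\[
A_k=\sum_i f_i\otimes_{q-k}f_i\in\HH^{\otimes 2k}.
\]
We also regard $A_k$ as an operator on $\HH^{\otimes k}$. It is positive semidefinite, since $A_k=\sum_iT_i^*T_i$ with $T_iy=f_i\otimes_ky$. By \eqref{product},
\begin{equation}\label{chaos}
Q-\E Q=\sum_{k=1}^q(q-k)!\binom qk^2I_{2k}(\tilde A_k).
\end{equation}
The two quantities governing the fluctuations of $Q$ are $\lambda=\max_k\|A_k\|_{op}$ and
\begin{equation}\label{Delta}
\Delta=\max\Big\{\max_{1\le a\le k\le q}\tr\big[A_k^2(A_a\otimes I)\big],\ \max_{2k\le q}\langle A_k,A_{2k}A_k\rangle\Big\}.
\end{equation}
In the last expression, the operator $A_{2k}$ acts on the vector $A_k$.

Since $\sum_{i,j}\|f_i\otimes_kf_j\|^2=\tr A_k^2$, inequality \eqref{cov} gives $\|A_k\|\le\tau$. Each term of \eqref{Delta} is at most $\lambda\|A_k\|^2$, and the choice $a=k$ gives $\tr A_k^3$. Hence
\begin{equation}\label{basic}
0<\lambda\le\tau,\qquad \lambda^3\le\Delta\le\lambda\tau^2 .
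\end{equation}

We call the slots of a tensor its \emph{legs}; to \emph{join} two legs is to contract them. We view $f=(f_i)$ as a tensor with $q+1$ legs, the extra one carrying the index $i$. Thus $A_k$ is made of two copies of $f$, its \emph{halves}, and each half supplies $k$ of its $2k$ legs.

A \emph{diagram} is a tensor obtained from several of the $A_k$, its \emph{nodes}, by joining pairs of legs of distinct nodes. It is \emph{closed} if no leg remains free. By Cauchy--Schwarz, if a diagram is cut into pieces, its norm is at most the product of the norms of the pieces.

For $a+b\ge1$, the \emph{triple} $V_{k,a,b}$ is obtained from $A_k$ and one more copy of $f$ by joining $a$ legs of the first half and $b$ legs of the second half to legs of that copy. The terms of \eqref{Delta} are $\|V_{k,a,0}\|^2$ and $\|V_{k,k,k}\|^2$.

\begin{lemma}\label{diagrams}
Suppose $\tau=1$.
\begin{itemize}
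\item[(i)] Every triple has norm at most $\sqrt\Delta$.
\item[(ii)] If the legs of $A_k$ are split into two nonempty groups, the resulting operator has norm at most $\lambda$.
\item[(iii)] A connected diagram with two nodes and at least one free leg has norm at most $\sqrt{\lambda\Delta}$.
\item[(iv)] A closed connected diagram with at least three nodes has absolute value at most $\Delta$.
\item[(v)] If $q\le2$, or if all the $V_{k,k,k}$ vanish, a closed connected diagram with at least four nodes has absolute value at most $\lambda\Delta$.
\end{itemize}
\end{lemma}

\begin{proof}
We use two observations. First, if the legs of $f$ are split into two nonempty groups, one group misses the index leg. The corresponding operator $T$ satisfies $T^*T=A_k$ for some $k$, so $\|T\|_{op}\le\sqrt\lambda$. Second, if the legs of a node fall into at least two classes, then some leg of the first half and some leg of the second half are in different classes.

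(i) By symmetry and the definition of $\Delta$, we may assume $1\le a<k$ and $b\ge1$. The number $\|V_{k,a,b}\|^2$ is a closed diagram with nodes $A_k$, a second copy $A_k'$, and $A_{a+b}$. Split the node $A_k$. Its first half is joined by $k-a$ legs to one half of $A_k'$, and by none to the other. Its second half is joined by $b$ legs to one half of $A_{a+b}$, and by none to the other. Hence $\|V_{k,a,b}\|^2\le\|V_{k,k-a,0}\|\,\|V_{a+b,b,0}\|\le\Delta$.

(ii) One half carries an input leg and the other an output leg. Apply the two halves in this order. Each acts with norm at most $\sqrt\lambda$.

(iii) One node has both joined and free legs, so one of its halves has a joined leg and the other has a free leg. The former makes a triple with the other node. The latter acts on this triple as an operator of norm at most $\sqrt\lambda$.

(iv) Some node has at least two neighbors, so its halves are joined to two distinct neighbors. This gives two disjoint triples. Every other node has norm at most $1$.

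(v) A connected graph with at least four vertices either has two disjoint edges or is a star. In the first case, apply (iii) twice. In a star with at least three leaves, the center has at least six legs, which is impossible if $q\le2$. If a leaf is joined to only one half of the center, the diagram contains some $V_{k,k,k}$ and vanishes. Otherwise, form two triples from two leaves and the two halves of the center. By (ii), each further leaf acts between these triples with norm at most $\lambda\le1$.
\end{proof}

\section{Third cumulant of the quadratic variation}\label{third}

We now bound $\kappa_3(Q)=\E(Q-\E Q)^3$ from below by a multiple of $\Delta$. Both quantities are continuous in $f$, and cases (a)--(c) are stable under suitable finite-rank projections. In the next three subsections we may therefore assume that the index set is finite and that $\HH$ has finite dimension.

\subsection{The second chaos}

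\begin{proposition}\label{propa}
In case (a), $\kappa_3(Q)\ge16\Delta$.
\end{proposition}

\begin{proof}
The $f_i$ are symmetric matrices. Put $S=A_1=\sum_if_i^2$. On the Euclidean space of symmetric matrices, consider the self-adjoint operators
\[
A(B)=A_2B=\sum_i\langle f_i,B\rangle f_i,\qquad \Psi(B)=\sum_if_iBf_i .
\]
Traces of these operators are taken on that space. The tensor $g=\tilde A_2$ acts on it as $\frac13(A+2\Psi)$, and $Q-\E Q=4I_2(S)+I_4(g)$. Define
\[
P=\langle S,\Psi S\rangle,\qquad U=\langle S,g\otimes_3g\rangle,\qquad R=\tr[A_2^2(S\otimes I)] .
\]
All three are nonnegative, because $S$ and $g\otimes_3g$ are positive semidefinite. By \eqref{product},
\begin{align*}
\E I_2(S)^3&=8\tr S^3,& \E[I_2(S)^2I_4(g)]&=24\langle S,gS\rangle,\\
\E[I_2(S)I_4(g)^2]&=192\,U,& \E I_4(g)^3&=1728\tr g^3 .
\end{align*}
Therefore
\begin{equation}\label{k3two}
\kappa_3(Q)=512\tr S^3+384\langle S,AS\rangle+768P+2304U+64\tr(A+2\Psi)^3 .
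\end{equation}
Since $A$ is positive semidefinite, completing a square gives
\[
\tr(A+2\Psi)^3=\tfrac14\tr A^3+\tfrac34\tr\big[A(A+4\Psi)^2\big]+8\tr\Psi^3\ge\tfrac14\tr A^3+8\tr\Psi^3 .
\]
On symmetric matrices, the map $B\mapsto CBC^T$ has trace $\frac12\big((\tr C)^2+\tr C^2\big)\ge-\frac12\|C\|^2$. Hence
\[
\tr\Psi^3\ge-\tfrac12\sum_{i,j,k}\|f_if_jf_k\|^2=-\tfrac12P .
\]
Next, we have $3\,g\otimes_3g=\sum_{i,j}\big(\langle f_i,f_j\rangle f_if_j+2f_if_jf_if_j\big)$ and $R=\sum_{i,j}\langle f_i,f_j\rangle\tr(Sf_if_j)$. By Cauchy--Schwarz,
\[
\Big|\sum_{i,j}\tr\big(S^{1/2}f_if_j\cdot f_if_jS^{1/2}\big)\Big|\le\sum_{i,j}\|S^{1/2}f_if_j\|^2=P .
\]
Thus $3U\ge R-2P$, and $512P+2304U\ge512P+768U\ge256R$. Substituting in \eqref{k3two}, we obtain
\[
\kappa_3(Q)\ge512\tr S^3+384\langle S,AS\rangle+256R+16\tr A^3 .
\]
The four quantities on the right are exactly the terms of \eqref{Delta}.
\end{proof}

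\subsection{Decoupled kernels}

\begin{proposition}\label{propb}
In case (b), all the $V_{k,k,k}$ vanish and $\kappa_3(Q)\ge8\Delta$.
\end{proposition}

\begin{proof}
In each component of $A_k$, every block $\HH_m$ occurs twice or not at all, whereas it occurs once in $f_i$. So $V_{k,k,k}=0$.

Let $\HH_0$ be the index space, and $t=(t_i)\in\HH_0\otimes\dots\otimes\HH_q$. For a set $J$ of blocks, let $\rho_J$ be the partial trace of $tt^*$ over the other blocks. For a partition $\{0,\dots,q\}=J\sqcup K\sqcup O$ with $0\in J$ and $K\neq\emptyset$, put
\[
\Lambda(J,K)=\langle t,(\rho_J\otimes\rho_K\otimes I)t\rangle .
\]
Each copy of $f$ is an average of permuted copies of $t$. Hence $V_{k,a,0}$ is an average of tensors which either vanish or have squared norm $\Lambda(J,K)$ for some partition. It suffices to prove $\kappa_3(Q)\ge8\Lambda(J,K)$. Renumbering the blocks, we assume $1\in K$.

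Write $Y_i=t_i(x_1,\dots,x_q)$, where the $x_m$ are independent standard Gaussian vectors. Let $M_m$ be the matrix obtained by inserting $x_{m+1},\dots,x_q$ in $t$, with columns indexed by block $m$ and rows by blocks $0,\dots,m-1$. Put $R_m=M_m^TM_m$. Integrating out $x_1,x_2,\dots$ successively gives
\[
Q-\E Q=\sum_{m=1}^q\xi_m,\qquad \xi_m=x_m^TR_mx_m-\tr R_m .
\]
The $\xi_m$ are reversed martingale differences. By Gaussian integration by parts in $x_m$,
\begin{align*}
\kappa_3(Q)&=\sum_m\E\xi_m^3+3\sum_{l<m}\E[\xi_l^2\xi_m]\\
&=8\sum_m\E\tr R_m^3+6\sum_{l<m}\E\tr\big(R_m\nabla_{x_m}^2\tr R_l^2\big).
\end{align*}
For $l<m$, the matrix $M_l$ is linear in $x_m$, so $\tr R_l^2=\|M_l\|_{S_4}^4$ is convex in $x_m$. All terms are therefore nonnegative, and $\kappa_3(Q)\ge8\,\E\|M_1\|_{S_6}^6$.

For a Gaussian series $\sum_rz_rB_r$, Jensen's inequality gives
\[
\E\Big\|\sum_rz_rB_r\Big\|_{S_6}^6\ge\max\Big\{\tr\Big(\sum_rB_r^TB_r\Big)^3,\ \tr\Big(\sum_rB_rB_r^T\Big)^3\Big\}.
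\]
Thus moving a Gaussian block into the row index or the column index can only decrease $\E\|\cdot\|_{S_6}^6$. It follows that $\E\|M_1\|_{S_6}^6\ge\E\|M\|_{S_6}^6$, where $M$ has rows indexed by $J$, columns indexed by $K$, and Gaussian vectors inserted in the blocks of $O$. Finally $\rho_J=\E MM^T$ and $\rho_K=\E M^TM$, so H\"older's inequality yields
\[
\Lambda(J,K)=\E\tr(M^T\rho_JM\rho_K)\le\big(\E\|M\|_{S_6}^2\big)^3\le\E\|M\|_{S_6}^6 .\qedhere
\]
\end{proof}

\subsection{Holomorphic kernels}

\begin{proposition}\label{propc}
In case (c), all the $V_{k,k,k}$ vanish and $\kappa_3(Q)\ge c_q\Delta$.
\end{proposition}

\begin{proof}
Identify $p_j$ with the kernel of $P_j$ in the complexification of $\HH^{\odot q}$. Since $\E[Z_\alpha Z_\beta]=0$, a leg of $p_j$ contracts nontrivially only with a leg of a conjugate tensor. Put $B_k=\sum_jp_j\otimes_{q-k}\bar p_j$. Then $A_k=\frac12(B_k+\bar B_k)$, and the two summands act on orthogonal subspaces. Consequently $V_{k,k,k}=0$ and
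\begin{equation}\label{DeltaC}
\Delta=\tfrac14\max_{1\le a\le k\le q}\tr[B_k^2(B_a\otimes I)] .
\end{equation}

\emph{Step 1: Wick's formula.} Let $M$ range over the $3\times3$ matrices of nonnegative integers whose rows and columns all sum to $q$. Write $p^{(u)}=p_{j_u}$ for $u=1,2,3$. Join $M_{uv}$ legs of $p^{(u)}$ to legs of $\bar p^{(v)}$ for all $u,v$, and sum over $j_1,j_2,j_3$. Call the result $\val(M)$, and put
\[
w(M)=\frac{\val(M)}{\prod_{u,v}M_{uv}!},\qquad k_u=q-M_{uu}.
\]
We say that $M$ is connected if $k_1k_2k_3>0$. Wick's formula gives
\begin{equation}\label{wick}
\kappa_3(Q)=q!^6\sum_{M\text{ connected}}w(M).
\end{equation}
The weight $w$ is invariant under a simultaneous permutation of the rows and columns.

\emph{Step 2: reflection positivity.} We claim that, for real functions $\varphi$, integers $c,\ell\ge0$ and $s\in[0,1]$,
\begin{align}
\sum_{M:\,M_{13}=c}w(M)\,\varphi(M_{12})\varphi(M_{23})\binom{M_{31}}{\ell}&\ge0,\label{P1}\\
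\sum_Mw(M)\,\varphi(M_{21},M_{23})\varphi(M_{12},M_{32})\,s^{M_{13}+M_{31}}&\ge0.\label{P2}
\end{align}

For \eqref{P1}, separate $(p^{(1)},\bar p^{(1)},\bar p^{(2)})$ from $(\bar p^{(3)},p^{(3)},p^{(2)})$. In the first group, join $q-a-c$ legs of $p^{(1)}$ to $\bar p^{(1)}$ and $a$ legs to $\bar p^{(2)}$, and sum over $j_1$. Insert vectors $\bar y$ and $\bar y'$ in the free legs of $\bar p^{(1)}$ and $\bar p^{(2)}$ respectively, and divide by $(q-a-c)!\,a!\,(a+c)!\,(q-a)!$. This defines a polynomial $v_a(y,y')$, with values in the Hilbert space indexed by $j_2$ and the $c$ remaining legs of $p^{(1)}$. The second group produces the conjugates of the same polynomials.

Let $(y,y')$ be complex Gaussian with covariance $X\otimes I$, where $X$ is a real positive semidefinite $2\times2$ matrix. Wick's formula gives
\begin{equation}\label{glue}
\frac1{c!}\E\langle v_a,v_b\rangle=\sum_{(M_{12},M_{23},M_{13})=(a,b,c)}w(M)\,X_{11}^{M_{31}}X_{12}^{M_{21}+M_{32}}X_{22}^{M_{22}} .
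\end{equation}
Take $y=y'+\sqrt t\,z$, with $y'$ and $z$ independent and standard. Then $X_{11}=1+t$ and $X_{12}=X_{22}=1$. Let $v_a^{(\ell)}$ be the part of $v_a(y'+z,y')$ which is homogeneous of degree $\ell$ in $\bar z$. Parts of different degrees are orthogonal. Comparing coefficients of $t^\ell$, we find that the left side of \eqref{P1} equals
\begin{equation}\label{square}
\frac1{c!}\,\E\Big\|\sum_a\varphi(a)v_a^{(\ell)}\Big\|^2 .
\end{equation}

For \eqref{P2}, fix $M_{22}$ and separate $(p^{(2)},\bar p^{(1)},\bar p^{(3)})$ from $(\bar p^{(2)},p^{(1)},p^{(3)})$, keeping $j_1,j_2,j_3$ free. The joins inside the two groups are counted by $(M_{21},M_{23})$ and $(M_{12},M_{32})$. In the analogue of \eqref{glue}, the weight is $X_{11}^{M_{11}}X_{12}^{M_{13}+M_{31}}X_{22}^{M_{33}}$. The choice $X_{11}=X_{22}=1$, $X_{12}=s$ again gives an expected squared norm.

\emph{Step 3: a partition of unity.} For connected $M$ and $\{u,v,x\}=\{1,2,3\}$, put
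\[
e_u=M_{vx}M_{xv},\qquad \pi_+=M_{12}M_{23}M_{31},\qquad \pi=\pi_++M_{21}M_{32}M_{13}.
\]
The matrix $qI-M$ has zero row and column sums. Its determinant therefore vanishes, and all its cofactors are equal to one number $T$:
\[
k_1k_2k_3=\pi+\sum_uk_ue_u,\qquad T=k_2k_3-e_1=k_1k_3-e_2=k_1k_2-e_3 .
\]
We have $T>0$. Indeed $M_{13},M_{31}\le\min(k_1,k_3)$, so $T=0$ would force $M_{13}=M_{31}=k_1=k_3$, and then $k_2=0$. The two relations give $k_uT=\pi+k_ve_v+k_xe_x$. Multiplying the first relation by $T$, we get
\[
k_1k_2k_3T=\pi\,(T+e_1+e_2+e_3)+\sum_{u\ne v}k_ve_ue_v .
\]
Divide by the left side, insert the result in \eqref{wick}, and use the invariance of $w$. This yields
\begin{equation}\label{three}
\kappa_3(Q)=q!^6\sum_Mw(M)\,(2\Phi_1+6\Phi_2+6\Phi_3),
\end{equation}
where
\[
\Phi_1=\frac{\pi_+}{k_1k_2k_3},\qquad \Phi_2=\frac{e_2}{T}\,\Phi_1,\qquad \Phi_3=\frac{e_1e_3}{k_1k_2T}.
\]
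The numerators vanish on disconnected matrices, where we set $\Phi_1=\Phi_2=\Phi_3=0$.

\emph{Step 4: each of the three sums is nonnegative.} Write $(a,b,c,r)=(M_{12},M_{23},M_{13},M_{31})$. Then $k_1=a+c$, $k_3=b+c$ and $k_2=a+b+c-r$. The functions $\Phi_1,\Phi_2$ vanish if $ab=0$. Otherwise $M$ is connected, and
\begin{equation}\label{Phi1}
\Phi_1=\frac{ab}{(a+c)(b+c)}\int_0^1s^{a+b+c-1}\,rs^{-r}\,ds,\qquad
\Phi_2=\Phi_1\sum_{m\ge1}\frac{c^mr^m}{(a+c)^m(b+c)^m}.
\end{equation}
For $0<s<1$, the function $r\mapsto r^{m+1}s^{-r}$ is a power series with nonnegative coefficients. It is therefore a combination of the $\binom r\ell$ with nonnegative coefficients. For $m=0$, these coefficients are strictly positive for all $\ell\ge1$. Applying \eqref{P1} with $\varphi(a)=as^a(a+c)^{-m-1}$ and $\varphi(0)=0$, we see that $\sum w\Phi_1$ and $\sum w\Phi_2$ are nonnegative.

Now write $(a_1,a_2)=(M_{21},M_{23})$ and $(b_1,b_2)=(M_{12},M_{32})$. Then $k_2=a_1+a_2=b_1+b_2$ and $2k_1=a_1+b_1+M_{13}+M_{31}$. Since $T=k_1k_2-a_1b_1$,
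\[
\Phi_3=\sum_{m\ge0}\frac{a_1^{m+1}a_2\;b_1^{m+1}b_2}{k_2^{m+2}}\int_0^\infty\frac{t^{m+1}}{(m+1)!}\,e^{-tk_1}\,dt .
\]
Each integrand has the form required in \eqref{P2}, with $s=e^{-t/2}$. So $\sum w\Phi_3\ge0$.

\emph{Step 5: the lower bound.} Fix $c\ge0$ and $1\le\ell\le q$. Keeping only the corresponding term in \eqref{Phi1} and using \eqref{square}, we have
\[
\sum_Mw(M)\Phi_1\ge\int_{1/2}^1\omega(s)\,\E\Big\|\sum_{a=1}^{q-c}\frac{a}{a+c}\,s^a\,v_a^{(\ell)}\Big\|^2ds ,
\]
where $\omega$ is positive on $(1/2,1)$ and depends only on $c$ and $\ell$. The functions $s^a$ are linearly independent in $L^2(\omega\,ds)$. Hence the right side is at least $c_q\,\E\|v_a^{(\ell)}\|^2$ for each $a$.

Choose $\ell=a+c$. As $M_{31}\le k_1$, comparison of \eqref{P1} and \eqref{square} gives $\E\|v_a^{(\ell)}\|^2=c!\,w(M^*)$. Here $M^*$ is the unique matrix with $M_{12}=M_{23}=a$, $M_{13}=c$ and $M_{31}=a+c$. Its value is $\val(M^*)=\tr[B_{a+c}^2(B_a\otimes I)]$. The conclusion follows from \eqref{DeltaC} and \eqref{three}.
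\end{proof}

We can now summarize this section.

\begin{theorem}\label{cumulant}
In each of the cases (a)--(d), $c_q\Delta\le\kappa_3(Q)\le C_q\Delta$.
\end{theorem}

\begin{proof}
By \eqref{chaos} and \eqref{product}, $\kappa_3(Q)$ is a linear combination of all closed diagrams with three nodes, with positive coefficients depending only on $q$. These diagrams are connected, so Lemma \ref{diagrams}(iv) and homogeneity give the upper bound. In case (d) they are all nonnegative, and they include the terms of \eqref{Delta}. This gives the lower bound in that case. The other cases are Propositions \ref{propa}, \ref{propb} and \ref{propc}.
\end{proof}

\section{Berry--Esseen bounds and the third-moment theorem}\label{BE}

We start with an expansion valid for arbitrary kernels. Its proof iterates Stein's equation in the manner of \cite{NP15}. A general expansion of this kind is given in \cite[Theorem 1.1]{Ma}. We give a direct proof because we need to bound the coefficients through Lemma \ref{diagrams}.

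\begin{proposition}\label{edgeworth}
Suppose $\tau=1$. There are numbers $\beta_3=\E F^3/6,\ \beta_4,\dots,\beta_{3q+1}$, with $|\beta_m|\le C_q\Delta$, such that for all bounded Borel functions $h$,
\begin{equation}\label{exp}
\Big|\E h(F)-\gamma(h)-\sum_{m=3}^{3q+1}\beta_m\gamma(hH_m)\Big|\le C_q\lambda\Delta\,\|h\|_\infty .
\end{equation}
In cases (a)--(c), moreover, $|\beta_m|\le C_q\lambda\Delta$ for $m\ge4$.
\end{proposition}

\begin{proof}
Put $\eta=\sqrt{\lambda\Delta}$. By \eqref{basic}, $\lambda\le1$ and $\lambda^2\le\eta$. Define
\[
\mathcal TU=\langle DU,-DL^{-1}F\rangle,\qquad G_1=\mathcal TF-1,\qquad G_{m+1}=\mathcal TG_m .
\]
By \eqref{chaos} and \eqref{gamma}, $G_m$ is a linear combination of multiple integrals of connected diagrams with $m+1$ nodes. The coefficients depend only on $q$ and $m$, and $G_1$ is centered. Lemma \ref{diagrams}(iii) gives $\|G_1\|_2\le C_q\eta$. The operator $\mathcal T$ is bounded on chaoses of bounded order, so $\|G_m\|_2\le C_q\eta$ for $m\le3q+1$.

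Write $\mathcal T=\mathcal T_0+\mathcal T_1$, where $\mathcal T_0$ collects the terms of \eqref{gamma} in which all legs of the kernel $\tilde A_k$ of $F$ are contracted. The operator $\mathcal T_0$ lowers the chaos order by at least $2$. The operator $\mathcal T_1$ raises it by at most $2q-2$ and, by Lemma \ref{diagrams}(ii), has norm at most $C_q\lambda$ on the chaoses that occur here. Since $G_1$ has order at most $4q-2$, it is annihilated by every word of length $3q$ in $\mathcal T_0,\mathcal T_1$ containing at most one $\mathcal T_1$. Therefore
\begin{equation}\label{last}
\|G_{3q+1}\|_2\le C_q\lambda^2\eta\le C_q\eta^2 .
\end{equation}

Inequality \eqref{exp} bounds the total variation norm of a signed measure, so we may take $h$ continuous, with $\|h\|_\infty\le1$. Put $h_1=(\mathcal Sh)'$ and $h_{m+1}=\mathcal Sh_m$. Stein's equation and integration by parts give $\E h(F)-\gamma(h)=-\E[h_1(F)G_1]$ and
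\begin{align*}
\E[h_m(F)G_m]&=\gamma(h_m)\E G_m+\E\big[\big(h_{m+1}'(F)-Fh_{m+1}(F)\big)G_m\big]\\
&=\gamma(h_m)\E G_m-\E[h_{m+1}'(F)G_1G_m]-\E[h_{m+1}(F)G_{m+1}] .
\end{align*}
The middle term is at most $C_q\eta^2$ in absolute value. Iterating and using \eqref{last}, we get
\[
\Big|\E h(F)-\gamma(h)-\sum_{m=2}^{3q}(-1)^m\gamma(h_m)\E G_m\Big|\le C_q\eta^2 .
\]
By \eqref{steinH}, $(-1)^m\gamma(h_m)=m\,\gamma(hH_{m+1})/(m+1)!$. This proves \eqref{exp}, with $\beta_{m+1}=m\,\E G_m/(m+1)!$.

We have $\E G_2=\E[FG_1]=\frac12\E F^3$, which identifies $\beta_3$. Finally, $\E G_m$ is a combination of closed connected diagrams with $m+1$ nodes. The bounds on the coefficients follow from Lemma \ref{diagrams}(iv) and (v), the latter being applicable in cases (b) and (c) by Propositions \ref{propb} and \ref{propc}.
\end{proof}

The next theorem places no restriction on the order or on the kernels.

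\begin{theorem}\label{criterion}
For every $q\ge1$ and every family in the $q$th chaos,
\[
d_{TV}(F,N)\le C_q\,\frac{\Delta}{\tau^3}\le C_q\,\frac\lambda\tau .
\]
For a sequence of such families with $q$ fixed, the following are equivalent: $F_n\to N$ in law; $F_n\to N$ in total variation; $\lambda_n/\tau_n\to0$; $\Delta_n/\tau_n^3\to0$.
\end{theorem}

\begin{proof}
The bounds follow from Proposition \ref{edgeworth} and \eqref{basic}. By \eqref{basic} again, it remains to show that convergence in law implies $\lambda_n/\tau_n\to0$. We shall prove that
\begin{equation}\label{moments}
m\,\lambda/\tau\le3^q\,\|F\|_{2m}\qquad\text{for all integers }m\ge1 .
\end{equation}
If $F_n\to N$ in law, all moments converge by hypercontractivity. Then \eqref{moments} gives $\limsup_n\lambda_n/\tau_n\le3^q\sqrt{2m}/m$ for every $m$, which suffices.

Choose $k$ and a unit vector $g\in\HH^{\odot k}$ with $A_kg=\lambda g$. Let $g_m$ be the symmetrization of $g^{\otimes m}$, with $g_0=1$. Put
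\[
U_m=I_{km}(g_m),\qquad n_m=\E U_m^2,\qquad r_m=\frac{n_m}{k!\,n_{m-1}} .
\]
Since $\langle g\otimes_kg_m,g_{m-1}\rangle=\|g_m\|^2$, Cauchy--Schwarz gives
\[
(km)!\binom{km}k\|g\otimes_kg_m\|^2\ge r_mn_m .
\]
Keeping the terms $r=0$ and $r=k$ in \eqref{sym}, we obtain $n_{m+1}\ge k!\,n_m(1+r_m)$. Thus $r_{m+1}\ge1+r_m$. As $r_1=1$, we have $r_m\ge m$.

Next, $A_k\ge\lambda\,gg^*$ implies $\sum_i\|f_i\otimes_kg_m\|^2\ge\lambda\|g\otimes_kg_m\|^2$. By \eqref{cov},
\[
\Cov(Q,U_m^2)\ge\lambda r_mn_m\ge m\lambda n_m .
\]
On the other hand, H\"older's inequality and hypercontractivity give
\[
\Cov(Q,U_m^2)\le\tau\|F\|_{2m}\|U_m\|_{4m/(2m-1)}^2\le\tau\|F\|_{2m}\Big(\frac{2m+1}{2m-1}\Big)^{km}n_m\le3^q\tau\|F\|_{2m}\,n_m .
\]
This proves \eqref{moments}.
\end{proof}

We now come to the main result.

\begin{theorem}[Third-moment theorem]\label{main}
Let $(Y_i)$ be any nonzero square-summable family in the second Wiener chaos, or a family of any order $q$ with decoupled, holomorphic or nonnegative kernels. Then $\E F^3>0$ and
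\begin{equation}\label{twosided}
c_q\,\E F^3\le d_{Kol}(F,N)\le d_{TV}(F,N)\le C_q\,\E F^3 .
\end{equation}
In particular, a sequence of such normalized quadratic variations, with $q$ fixed, is asymptotically normal if and only if $\E F_n^3\to0$. In cases (a)--(c), moreover,
\begin{equation}\label{sharp}
\Big|d_{TV}(F,N)-\frac{1+4e^{-3/2}}{6\sqrt{2\pi}}\,\E F^3\Big|+\Big|d_{Kol}(F,N)-\frac{\E F^3}{6\sqrt{2\pi}}\Big|\le C_q\,(\E F^3)^{4/3}.
\end{equation}
\end{theorem}

\begin{proof}
By homogeneity, assume $\tau=1$, and write $\kappa=\E F^3$. Theorem \ref{cumulant} and \eqref{basic} give $\kappa\ge c_q\Delta>0$ and $\lambda\Delta\le\Delta^{4/3}\le C_q\kappa^{4/3}$. The upper bound in \eqref{twosided} now follows from Theorem \ref{criterion}.

Apply \eqref{exp} to indicators of half-lines. The correction to the normal distribution function is $-\sum_m\beta_mH_{m-1}\phi$. The finitely many functions $H_{m-1}\phi$ are linearly independent, so the supremum norm of this correction is at least $c_q\beta_3$. Thus
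\[
d_{Kol}(F,N)\ge c_q\kappa-C_q\kappa^{4/3}.
\]
This proves the lower bound when $\kappa$ is below a threshold depending only on $q$.

Above this threshold, put $R(x)=|P(F\le x)-P(N\le x)|$. Hypercontractivity gives $R(x)\le C_q(1+|x|)^{-8}$, and so
\[
\kappa\le3\int x^2R(x)\,dx\le3\,d_{Kol}(F,N)^{1/2}\int x^2R(x)^{1/2}dx\le C_q\,d_{Kol}(F,N)^{1/2}.
\]
Hence $d_{Kol}(F,N)\ge c_q\kappa^2\ge c_q\kappa$ in that range as well.

In cases (a)--(c), Proposition \ref{edgeworth} shows that the law of $F$ is within $C_q\kappa^{4/3}$ of $(1+\frac\kappa6H_3)\gamma$ in total variation norm. Then \eqref{sharp} follows from
\[
\frac12\int|H_3|\phi=\phi(0)+4\phi(\sqrt3),\qquad \sup|H_2\phi|=\phi(0).\qedhere
\]
\end{proof}

\section{Application: linear processes driven by second-chaos white noise}\label{appl}

As in \cite{DEAV}, let $\varepsilon_k=\sum_\delta\sigma_\delta(Z_{k,\delta}^2-1)$, where the $Z_{k,\delta}$ are now independent real standard Gaussians. Put $s_m=\sum_\delta\sigma_\delta^m$, and normalize the noise so that $s_2=1$. Its cumulants are $\chi_m=2^{m-1}(m-1)!\,s_m$ for $m\ge2$.

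Let $Y_i=\sum_kb_{ik}\varepsilon_k$, where $b$ is any nonzero square-summable array, and put $B=b^Tb$. The general formula for cumulants of products gives
\begin{align}
\tau^2&=2\chi_2^2\tr B^2+\chi_4\sum_kB_{kk}^2,\label{varlin}\\
\kappa_3(Q)&=8\chi_2^3\tr B^3+12\chi_2\chi_4\sum_kB_{kk}(B^2)_{kk}\notag\\
&\quad+\chi_3^2\sum_{k,l}\big(6B_{kk}B_{kl}B_{ll}+4B_{kl}^3\big)+\chi_6\sum_kB_{kk}^3.\label{k3lin}
\end{align}
We write $x\asymp y$ when $x/y$ lies between two positive constants.

\begin{proposition}\label{linear}
With absolute constants,
\[
d_{TV}(F,N)\asymp\frac{\tr B^3+s_3^2\sum_{k,l}B_{kk}B_{kl}B_{ll}}{(\tr B^2)^{3/2}} .
\]
\end{proposition}

\begin{proof}
By Theorems \ref{cumulant} and \ref{main}, the distance is of order $\Delta/\tau^3$. By \eqref{varlin}, $\tau^2\asymp\tr B^2$. The four terms of \eqref{Delta} are
\[
\tr B^3,\qquad s_3^2\sum_{k,l}B_{kk}B_{kl}B_{ll},\qquad s_4\sum_kB_{kk}(B^2)_{kk},\qquad s_6\sum_kB_{kk}^3 .
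\]
The last two are at most $\tr B^3$, because Jensen's inequality gives $B_{kk}\le((B^3)_{kk})^{1/3}$ and $(B^2)_{kk}\le((B^3)_{kk})^{2/3}$.
\end{proof}

\subsection{The AR(1) process}

Let $Y_0=0$ and $Y_i=aY_{i-1}+\varepsilon_i$, with $|a|<1$. This is the centered process of \cite{DEAV}. Let $F_n$ be the normalized version of $Q_n=\sum_{i=1}^nY_i^2$.

\begin{corollary}\label{AR}
With absolute constants, uniformly in $n$, $a$ and the noise,
\[
d_{TV}(F_n,N)\asymp\min\big\{1,\ (n(1-|a|))^{-1/2}\big\}.
\]
For fixed $a$ and fixed noise,
\[
\lim_{n\to\infty}\sqrt n\,d_{TV}(F_n,N)=\frac{1+4e^{-3/2}}{6\sqrt{2\pi}}\,\frac{K_3}{K_2^{3/2}},
\]
where $K_2=\chi_4+2\chi_2^2\,\frac{1+a^2}{1-a^2}$ and
\[
K_3=\chi_6+12\chi_2\chi_4\frac{1+a^2}{1-a^2}+\chi_3^2\Big(6\,\frac{1+a}{1-a}+4\,\frac{1+a^3}{1-a^3}\Big)+8\chi_2^3\,\frac{1+4a^2+a^4}{(1-a^2)^2}.
\]
\end{corollary}

\begin{proof}
Here $B_{kl}=a^{|k-l|}\sum_{j=0}^{n-\max(k,l)}a^{2j}$ for $1\le k,l\le n$. Put $m=\min\{n,(1-|a|)^{-1}\}$. Then $B_{kk}\le m$ and $\|B\|_{op}\le m^2$. Hence
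\[
\tr B\le nm,\qquad \tr B^2\le nm^3,\qquad \tr B^3\le nm^5,\qquad \sum_{k,l}B_{kk}B_{kl}B_{ll}\le nm^4 .
\]
We have $|a|^j\ge1/2$ for $0\le j\le m/2$. So $|B_{kl}|\ge m/16$ whenever $k,l\le\lceil n/2\rceil$ and $|k-l|\le m/2$. It follows that $\tr B^2\asymp nm^3$. Since $\tr B^3\ge(\tr B^2)^2/\tr B$, also $\tr B^3\asymp nm^5$. Proposition \ref{linear} gives the order $\sqrt{m/n}$.

For fixed $a$, summing the geometric series in \eqref{varlin} and \eqref{k3lin} gives
\[
\tau^2=\frac{nK_2}{(1-a^2)^2}+O(1),\qquad \kappa_3(Q_n)=\frac{nK_3}{(1-a^2)^3}+O(1).
\]
The limit follows from \eqref{sharp}.
\end{proof}

\begin{remark}
The limiting variance $K_2/(1-a^2)^2$ differs from the one printed in the arXiv version of \cite{DEAV}. In the symmetrization formula used there for the fourth-chaos term, the two coefficients should be $8$ and $16$ rather than $4$ and $4$. For example, $\Var\big((N^2-1)^2\big)=56$.
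\end{remark}

\begin{remark}
For $a\ne0$, the moment estimator of $|a|$ is $\hat a_n=\sqrt{(1-n\chi_2/Q_n)_+}$. Normalized by its asymptotic standard deviation, its error equals $g_n(F_n)$ for a deterministic function $g_n$. By Taylor's formula, for large $n$,
\[
|g_n(x)-x|+|g_n'(x)-1|\le C(1+x^2)n^{-1/2}\qquad\text{on }|x|\le\log n .
\]
A change of variables gives $d_{TV}(g_n(N),N)=O(n^{-1/2})$, while $d_{TV}(g_n(F_n),g_n(N))\le d_{TV}(F_n,N)$. So the estimator converges at speed $O(n^{-1/2})$ in total variation, a point raised at the end of \cite{DEAV}.
\end{remark}

\subsection{Long memory}

Let $Y_i=\sum_{j\ge0}\psi_j\varepsilon_{i-j}$ for $1\le i\le n$, where $\psi_j\asymp(1+j)^{d-1}$ and $0<d<1/4$. The constants may now depend on $\psi$ and on the noise.

\begin{corollary}
If $\E\varepsilon_1^3\neq0$, then $d_{TV}(F_n,N)\asymp n^{2d-1/2}$. If $\E\varepsilon_1^3=0$, then $d_{TV}(F_n,N)\asymp n^{-1/2}$ for $d<1/6$, and $d_{TV}(F_n,N)\asymp n^{6d-3/2}$ for $d>1/6$.
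\end{corollary}

\begin{proof}
The matrix $bb^T$ has entries of order $(1+|i-j|)^{2d-1}$, so $\tr B^2\asymp n$. Among three indices, the two largest distances are comparable. Therefore
\[
\tr B^3\asymp n\sum_{v=1}^nv^{4d-2}\sum_{u=1}^vu^{2d-1}\asymp n\sum_{v=1}^nv^{6d-2}.
\]
Next, $B_{kk}\asymp1$ for $1\le k\le n$, and $B_{kk}\le C(1+|k|)^{2d-1}$ for $k\le0$. Hence $\sum_{k\le i}\psi_{i-k}B_{kk}\asymp i^d$, and
\[
\sum_{k,l}B_{kk}B_{kl}B_{ll}=\sum_{i=1}^n\Big(\sum_{k\le i}\psi_{i-k}B_{kk}\Big)^2\asymp n^{1+2d}.
\]
For $0<d<1/4$, this dominates $\tr B^3$. Since $\E\varepsilon_1^3=8s_3$, Proposition \ref{linear} gives the result.
\end{proof}

When the noise is skewed, any $d>0$ therefore destroys the speed $n^{-1/2}$. For Gaussian noise, that speed persists for all $d<1/6$ \cite{NP15}. The loss comes from the term $\langle A_1,A_2A_1\rangle$ of \eqref{Delta}, which has no Gaussian counterpart.

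\end{document}
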